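# $\mathcal H$-Matroids with Few Missing Sets: A Stability Threshold for the Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

On an $\mathcal H$-matroid in the sense of Faigle and Fujishige, the greedy algorithm optimizes every weight function whose level sets lie in $\mathcal H$. We ask how large $\mathcal H$ must be to force closeness to a classical matroid. For every $\varepsilon>0$ and all large $n$, we construct an independence system on $n$ elements on which the greedy algorithm is exactly optimal for all but a fraction $2^{-(1-\varepsilon)n}$ of the weight orders. Yet its greedy solution differs from that of any given matroid in more than $cn$ elements for all but a fraction $\exp(-cn)$ of the orders, where $c=c(\varepsilon)>0$. The exponent is best possible: if $\mathcal H$ misses $m$ sets, some matroid approximates every rank, and the greedy solution on average, within $O(\log(m+1))$. The construction also gives matroids on convex geometries with at most $2^{\varepsilon n}$ non-closed sets whose rank functions are at linear distance from all submodular functions.

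## 1 Introduction

By the theorem of Rado, Gale and Edmonds [12, 7, 4], an independence system on which the greedy algorithm always succeeds is a matroid. Faigle and Fujishige [5] refined this theorem by prescribing a family $\mathcal H$ of admissible level sets. The algorithm succeeds for all weight functions with level sets in $\mathcal H$ exactly on their $\mathcal H$-matroids. When $\mathcal H$ is closed under union and intersection, they showed that a single classical matroid, the Dilworth completion, accounts for all these runs of the algorithm. They asked whether something similar holds on convex geometries.

The present note considers the size of $\mathcal H$ in place of its lattice structure. Suppose that the greedy algorithm is optimal for nearly all orders of an $n$-element ground set. Is there a classical matroid that explains most of these runs, at least approximately? If fewer than a fraction $2^{-n}$ of the orders have an initial segment outside $\mathcal H$, the answer is trivially yes, because $\mathcal H$ then contains every set. We show that the exponent in this trivial observation is the right one.

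For every $\varepsilon>0$ and all large $n$, we construct an example in which only a fraction $2^{-(1-\varepsilon)n}$ of the orders are exceptional. Every classical matroid nevertheless disagrees with its greedy solution in linearly many elements, for all but an exponentially small fraction of the orders (Theorem 5.1). The linear bound holds in expectation even against arbitrary submodular functions, so polymatroids do not help. Conversely, an exceptional fraction $2^{-n+o(n)}$ guarantees a matroid with expected error $o(n)$ (Theorem 3.1 and Corollary 5.1). The same threshold governs approximate Dilworth embeddings on convex geometries. With $2^{o(n)}$ non-closed sets, some matroid reproduces all ranks within $o(n)$, while with $2^{\varepsilon n}$ non-closed sets a linear error may be unavoidable (Theorem 6.1).

Earlier work on $\mathcal H$-matroids and cg-matroids concerns their axioms and rank functions (*cf.* [6, 13]). The analysis of Korte and Hausmann [8] and the matroidal approximations of de Vries and Vohra [15] relax the optimality of the solution, whereas we keep exact optimality and give up a few orders. The closest results known to us come from property testing. Seshadhri and Vondrák [14] proved that a real set function can be made submodular by changing a small constant fraction of its values if it violates at most a fraction $2^{-C\sqrt n\log n}$ of the local submodular inequalities, for a suitable constant $C$. Palit and Yoshida [10] showed that this exponent is correct up to the logarithm. These results concern a uniformly random set, which lies near the middle of the Boolean lattice. The greedy algorithm inspects a whole chain, and the threshold for this different notion of distance turns out to be $2^{-n+o(n)}$.

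Our construction borrows a technique of Balcan and Harvey [1]. They obtain matroids by imposing counting constraints only on small subsets of an expander and then uncrossing the tight constraints. We choose constraints that no matroid can reconcile with the total rank, and confine the resulting failure of the augmentation property to a small Hamming ball (Section 4). The constraints are short enough to be seen in random orders (Section 5).

The best dependence of the linear error on $\varepsilon$ remains open.

## 2 Independence Systems and Orders

Throughout, $E$ is a set of $n$ elements and $\mathcal H$ is a family of subsets with $\emptyset,E\in\mathcal H$. Logarithms are binary.

### 2.1 $\mathcal H$-Matroids

We recall the model of [5]. A non-empty family $\mathcal F\subseteq 2^E$ is *constructible* if each non-empty $F\in\mathcal F$ has an element $e$ with $F\setminus e\in\mathcal F$. It is *simplicial* if it is closed under taking subsets. Its *rank function*
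$$\rho(S)=\max_{F\in\mathcal F}|S\cap F|$$
is subadditive, vanishes at $\emptyset$, and grows by $0$ or $1$ when an element is added. A *basis* of $S\subseteq E$ is a member $F\subseteq S$ of $\mathcal F$ such that $F\cup e\notin\mathcal F$ for all $e\in S\setminus F$. A constructible family is an *$\mathcal H$-matroid* if

(M) every basis of every $H\in\mathcal H$ has cardinality $\rho(H)$.

Classical matroids correspond to $\mathcal H=2^E$. By [5, Theorem 3.1], the greedy algorithm finds a member of maximum weight in an $\mathcal H$-matroid whenever all level sets $\{e\mid w(e)\ge\alpha\}$ of the weight function $w$ belong to $\mathcal H$.

### 2.2 Feasible Orders

Let $\pi=e_1\ldots e_n$ be a linear order of $E$, with *initial segments* $P_i=\{e_1,\ldots,e_i\}$. We call $\pi$ *feasible* if all $P_i$ lie in $\mathcal H$. The greedy algorithm is then optimal for every weight function that is non-increasing along $\pi$.

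Unless stated otherwise, probabilities refer to a uniformly random order. This is the order induced by independent weights from a common continuous distribution. Put
$$m(\mathcal H)=|2^E\setminus\mathcal H|,\qquad \delta(\mathcal H)=\Pr[\pi\text{ is not feasible}].$$
Since $P_i$ is a uniformly random $i$-set, $\mathcal H$ misses at most $\delta(\mathcal H)\binom ni$ sets of size $i$. Hence
$$m(\mathcal H)\le 2^n\,\delta(\mathcal H).\tag{1}$$

The *greedy solution* $B(\pi)$ is obtained as follows:

- INITIALIZE: $F\leftarrow\emptyset$;
- ITERATE: as long as some $e\notin F$ has $F\cup e\in\mathcal F$, add the first such $e$ in $\pi$ to $F$;
- OUTPUT $B(\pi)=F$.

We write $B_{\mathcal M}(\pi)$ for the greedy solution of a classical matroid $\mathcal M$ on $E$. To *move* an element means to remove it from an order and reinsert it anywhere. The first two parts of the next lemma are contained in [5]; we include their short proofs.

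**Lemma 2.1** *Let $\mathcal F$ be an $\mathcal H$-matroid.*

(a) *If $X\cap Y\in\mathcal H$ and $X\cup Y\in\mathcal H$, then $\rho(X\cap Y)+\rho(X\cup Y)\le\rho(X)+\rho(Y)$.*

(b) *For every order $\pi$, one has $|B(\pi)\cap P_i|=\rho(P_i)$ whenever $P_i\in\mathcal H$. In particular, $|B(\pi)|=\rho(E)$.*

(c) *If two feasible orders $\pi,\pi'$ differ by one move, then $|B(\pi)\triangle B(\pi')|\le2$.*

*Proof.* (a) Extend a basis $B_1$ of $X\cap Y$ to a basis $B_2$ of $X\cup Y$. Then
$$|B_1|+|B_2|\le|B_2\cap X|+|B_2\cap Y|\le\rho(X)+\rho(Y),$$
and (M) applies to the left-hand side.

(b) The algorithm chooses elements of $P_i$ until it holds a basis of $P_i$. So $|B(\pi)\cap P_i|\ge\rho(P_i)$. The reverse inequality holds by the definition of $\rho$.

(c) Let $e$ be the moved element, and suppose that it comes earlier in $\pi$. The predecessor sets of an element $f\ne e$ in $\pi$ and $\pi'$ are either equal or of the form $P\cup e$ and $P$. In the latter case, (a) gives
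$$\rho(P\cup e\cup f)-\rho(P\cup e)\le\rho(P\cup f)-\rho(P).$$
So (b) yields $B(\pi)\setminus e\subseteq B(\pi')$, and the two solutions have the same size. ⋄

## 3 Approximate Embeddings

We begin with the positive result, which needs no structural assumption on $\mathcal H$.

**Theorem 3.1** *Let $\mathcal F$ be an $\mathcal H$-matroid and $k=\lceil\log(m(\mathcal H)+1)\rceil$. There are classical matroids $\mathcal M$ and $\mathcal M'$ on $E$ such that, with $r$ the rank function of $\mathcal M$,*

(i) $0\le\rho(S)-r(S)\le k$ *for all $S\subseteq E$;*

(ii) $\mathbb E\,|B(\pi)\triangle B_{\mathcal M}(\pi)|\le12k$;

(iii) $\Pr[B(\pi)=B_{\mathcal M'}(\pi)]\ge 4^{-k}\binom nk^{-1}$.

*Proof.* If $k=0$, Lemma 2.1 allows us to take $r=\rho$ and $\mathcal M'=\mathcal M$. So let $1\le k\le n$ and fix a $k$-set $K\subseteq E$. As $2^k>m(\mathcal H)$, there is some $L\subseteq K$ such that every set $S$ with $S\cap K=L$ lies in $\mathcal H$. Define
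$$r(S)=\rho(L\cup(S\setminus K))-\rho(L).$$
This function is normalized and unit-increasing, and it is submodular by Lemma 2.1(a). It is therefore the rank function of a matroid $\mathcal M$ in which the elements of $K$ are loops. Subadditivity gives $r(S)\le\rho(S)$, and
$$\rho(S)\le\rho(L\cup(S\setminus K))+|K\setminus L|\le r(S)+k.$$
This proves (i).

For (ii), we may assume $n>8k$. Put $j=4k$. Call a set *unsafe* if it agrees outside $K$ with a set not in $\mathcal H$. There are fewer than $4^k$ unsafe sets. Moreover, $\binom nj=\frac nj\binom{n-1}{j-1}\ge\frac nj2^{j-1}$. So the probability that one of $P_j,\ldots,P_{n-j}$ is unsafe is at most
$$4^k\Big/\binom nj\le\frac{8k}{4^kn}\le\frac2n.$$

Suppose that none of these sets is unsafe. For $J\subseteq K$, put $u_J(i)=\rho(J\cup(P_i\setminus K))$ and $d_J(i)=u_J(i)-u_J(i-1)$. Lemma 2.1(a) shows
$$d_K(i)\le d_J(i)\le d_\emptyset(i)\qquad(j<i\le n-j).$$
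As $0\le u_K-u_\emptyset\le k$, the differences $d_\emptyset(i)-d_K(i)$ sum to at most $k$ over this range. Hence $d_J(i)$ is independent of $J$ for all but at most $k$ of these indices.

For $i$ in this range and $e_i\notin K$, Lemma 2.1(b) says that $e_i\in B(\pi)$ exactly when $d_{P_i\cap K}(i)=1$, and $e_i\in B_{\mathcal M}(\pi)$ exactly when $d_L(i)=1$. The two solutions thus differ in at most $k+|K|+2j=10k$ elements. The expectation is at most $10k+2\le12k$.

For (iii), consider the orders that begin with the elements of $L$ and end with those of $K\setminus L$. They have total probability at least $2^{-k}\binom nk^{-1}$. By Lemma 2.1(b), they satisfy $B(\pi)\setminus K=B_{\mathcal M}(\pi)$. Some $J\subseteq K$ equals $B(\pi)\cap K$ for at least a fraction $2^{-k}$ of them. Obtain $\mathcal M'$ from $\mathcal M$ by turning the loops in $J$ into coloops. ⋄

The bound in (i) is correct up to a logarithmic factor.

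**Example 3.1** *Let $n\ge4d$ and let $X_1,X_2,X_3$ be disjoint $d$-sets with union $X$. Let $\mathcal F$ consist of the sets $I$ with*
$$|I|\le2d,\qquad|I\cap(X_1\cup X_2)|\le d,\qquad|I\cap(X_1\cup X_3)|\le d.$$
*Let $\mathcal H$ consist of the sets $S$ that avoid some $X_i$ or satisfy $|S\setminus X|\ge d$. In the first case, $\mathcal F$ restricts to a truncated partition matroid on $S$. In the second case, a basis of $S$ of size less than $2d$ contains $S\setminus X$, meets no constraint with equality, and so equals $S$. Thus $\mathcal F$ is an $\mathcal H$-matroid, with $k=O(d\log(n/d))$.*

*Every matroid rank function satisfies*
$$r(X_1)+r(X_2\cup X_3)\le r(X_1\cup X_2)+r(X_1\cup X_3).$$
*For $\rho$, the two sides are $3d$ and $2d$. So $r$ and $\rho$ differ by at least $d/4$ on some member of $\mathcal H$.*

**Remark.** *For $d=1$ and $n=4$, this family $\mathcal H$ is the convex geometry of a triangle with an interior point. So the rank function of a matroid on a convex geometry need not extend to a classical matroid on the same ground set. This is why we study approximate embeddings.*

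## 4 The Construction

Fix $0<\sigma\le1/30$, let $n$ be sufficiently large in terms of $\sigma$, and put
$$s=\lceil\sigma n\rceil,\qquad D=\lceil\sigma^{-2}\rceil.$$
Let $E=Z\cup V$ be a partition with $|Z|\ge6s$ and $|V|\ge5s$. We will make each element of $V$ depend on at most $D$ elements of $Z$. In a matroid, $Z$ would then be spanning. Our system will nevertheless have rank $|Z|+s$.

### 4.1 Neighborhoods

Given sets $N(v)\subseteq Z$ for $v\in V$, write $N(A)=\bigcup_{v\in A}N(v)$. We need a standard kind of expander (*cf.* [11]).

**Lemma 4.1** *There are sets $N(v)\subseteq Z$ with $1\le|N(v)|\le D$ such that*
$$|Z\setminus N(A)|<s\qquad\text{for all }A\subseteq V\text{ with }|A|\ge s.\tag{2}$$

*Proof.* Form each $N(v)$ from $D$ independent uniform samples of $Z$. For $s$-sets $A\subseteq V$ and $Y\subseteq Z$, the probability of $N(A)\cap Y=\emptyset$ is at most $(1-s/n)^{Ds}\le\exp(-n)$. There are at most $2^n$ such pairs. ⋄

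Fix such sets. Let $\mathcal F$ be the family of all $I\subseteq E$ with

(F$_1$) $|I|\le|Z|+s$;

(F$_2$) $|Z\setminus I|\ge3s$;

(F$_3$) $|I\cap(A\cup N(A))|\le|N(A)|$ for all $A\subseteq V$ with $|A|\le2s$.

This family is simplicial and contains $\emptyset$. Condition (F$_3$) is Hall's condition for matching $I\cap V$ into $Z\setminus I$, imposed on small sets only. Define
$$\mathcal H=\{S\subseteq E\ \mid\ |Z\setminus S|\ge3s\ \text{ or }\ |S\cap V|\ge5s\}.\tag{3}$$
Then $\mathcal H$ contains $E$ and all sets with at most $3s$ elements in $Z$. Furthermore,
$$S\notin\mathcal H\quad\Longrightarrow\quad|S\triangle Z|<8s.\tag{4}$$

If $A\subseteq V$ and $|A|\le s/D$, then $|N(A)|\le s$ and hence $N(A)\in\mathcal F$. In this case $N(A)$ and $A\cup N(A)$ both lie in $\mathcal H$, and (F$_3$) gives
$$\rho(A\cup N(A))=\rho(N(A))=|N(A)|.\tag{5}$$

### 4.2 Tight Sets

For $I\in\mathcal F$, call $A\subseteq V$ *tight* if $|A|\le2s$ and (F$_3$) holds with equality. The empty set is tight.

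**Lemma 4.2** *For every $I\in\mathcal F$, the union $A_I$ of all tight sets is tight, and $|A_I|<s$.*

*Proof.* The slack in (F$_3$) is
$$\varphi(A)=|N(A)\setminus I|-|A\cap I|,$$
which is submodular in $A$. If $s\le|A|\le2s$, then (2) and (F$_2$) give
$$|N(A)\setminus I|\ge|Z\setminus I|-|Z\setminus N(A)|>2s\ge|A|.$$
So tight sets have fewer than $s$ elements. If $A$ and $A'$ are tight, (F$_3$) therefore applies to both $A\cup A'$ and $A\cap A'$. Their slacks are non-negative and sum to at most $\varphi(A)+\varphi(A')=0$. Hence $A\cup A'$ is tight. ⋄

**Theorem 4.1** *The family $\mathcal F$ defined by* (F$_1$)–(F$_3$) *is an $\mathcal H$-matroid for the family* (3), *and $\rho(E)=|Z|+s$.*

*Proof.* Let $I$ be a basis of $S\in\mathcal H$. If $|I|=|Z|+s$, then $|I|=\rho(S)$ by (F$_1$). So assume $|I|<|Z|+s$ and put $C=A_I\cup N(A_I)$. We claim
$$S\setminus I\subseteq C.\tag{6}$$

For each $e\in S\setminus I$, the set $I\cup e$ violates (F$_2$) or (F$_3$). If it violates (F$_3$) for $A$, then $A$ is tight and $e\in A\cup N(A)\subseteq C$. Adding an element of $V$ does not affect (F$_2$), so $(S\cap V)\setminus I\subseteq A_I$.

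Suppose that (6) fails. Then some $e\in(S\cap Z)\setminus I$ is excluded by (F$_2$). This means $|Z\setminus I|=3s$ and $|Z\setminus S|<3s$. It follows that
$$|I\cap V|=|I|-(|Z|-3s)<4s,$$
and therefore $|S\cap V|\le|I\cap V|+|A_I|<5s$. This contradicts $S\in\mathcal H$ and proves (6).

Now every $J\in\mathcal F$ satisfies
$$|J\cap S|\le|J\cap C|+|S\setminus C|\le|N(A_I)|+|I\setminus C|=|I|.$$
So $|I|=\rho(S)$, and (M) holds.

Finally, suppose that a basis $I$ of $E$ has $|I|<|Z|+s$. By (6) and tightness,
$$|E\setminus I|=|C|-|N(A_I)|=|A_I|<s.$$
Then $|I|>n-s\ge|Z|+4s$, a contradiction. ⋄

## 5 Random Weights

### 5.1 Greedy Vectors

Let $g:2^E\to\mathbb R$ be submodular with $g(\emptyset)=0$. We assume neither monotonicity nor integrality. Write $\partial_eg(S)=g(S\cup e)-g(S)$. Edmonds' [3] *greedy vector* $x^g(\pi)$ has the components
$$x^g_{e_i}(\pi)=\partial_{e_i}g(P_{i-1}).$$
If $g$ is the rank function of a matroid $\mathcal M$, this is the characteristic vector $\chi_{B_{\mathcal M}(\pi)}$. Put
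$$\theta=\frac{(\sigma/4)^{D+1}}{D+1},\qquad\eta=\frac{\theta\sigma}6.$$

**Proposition 5.1** *For the system of Section 4 and every such $g$,*
$$\mathbb E\,\|x^g(\pi)-\chi_{B(\pi)}\|_1\ge\eta n.$$

*Proof.* Write $x=x^g(\pi)$, $y=\chi_{B(\pi)}$, $\Delta_e=\mathbb E|x_e-y_e|$ and $\Delta=\sum_e\Delta_e$. The components of $x$ sum to $g(E)$ and those of $y$ sum to $|Z|+s$. Hence
$$g(E)\ge|Z|+s-\Delta.\tag{7}$$
We derive an upper bound on $g(E)$ from the first $t=\lfloor s/2\rfloor$ positions of the order. Let $T=P_t$, and set $N(z)=\emptyset$ for $z\in Z$.

For $e\in E$, let $Q_e$ be the event that $e\in T$ and all of $N(e)$ precedes $e$. With $j=|N(e)|+1\le D+1$, we have
$$\Pr[Q_e]=\frac1j\prod_{i=0}^{j-1}\frac{t-i}{n-i}\ge\theta,$$
because $t-D\ge\sigma n/4$ for large $n$.

Suppose that $v\in V$ and $Q_v$ occurs. Let $P\supseteq N(v)$ be the set of predecessors of $v$. The sets $N(v)$, $P$ and $P\cup v$ have at most $t$ elements and so lie in $\mathcal H$. Lemma 2.1(a), applied to $P$ and $N(v)\cup v$, together with (5) gives $\rho(P\cup v)=\rho(P)$. Thus $y_v=0$ by Lemma 2.1(b). So for every $e\in E$ we have $y_e\le\chi_Z(e)$ on $Q_e$, and consequently
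$$\mathbb E[x_e\mid Q_e]\le\chi_Z(e)+\Delta_e/\theta.\tag{8}$$

Fix $e$ and let $R=E\setminus(N(e)\cup e)$. Let $\gamma(i)$ be the average of $\partial_eg(N(e)\cup U)$ over all $i$-sets $U\subseteq R$. By submodularity, $\gamma$ is non-increasing. We compare two conditional distributions:

- Given $Q_e$, the predecessors of $e$ form a set $N(e)\cup U$ with $U\subseteq R$ and $|U|<t-|N(e)|$.
- Given $e\notin T$, we have $T\cup N(e)=N(e)\cup U$ with $U\subseteq R$ and $|U|\ge t-|N(e)|$.

Both conditions are invariant under permutations of $R$. So in both cases $U$ is uniformly distributed once its size is given. It follows that
$$\mathbb E[\partial_eg(T\cup N(e))\mid e\notin T]\le\gamma(t-|N(e)|)\le\mathbb E[x_e\mid Q_e].\tag{9}$$

Now build $E$ from $T$ by adding first the remaining elements of $Z$ and then those of $V$. When $e$ is added, all of $T\cup N(e)$ is present. Submodularity gives
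$$g(E)\le g(T)+\sum_{e\notin T}\partial_eg(T\cup N(e)).$$
Take expectations. Since $g(T)=\sum_{e\in T}x_e$, we have $\mathbb E\,g(T)\le t+\Delta$. The right-hand side of (8) is non-negative, so (8) and (9) yield
$$g(E)\le t+\Delta+|Z|+\Delta/\theta.$$
Comparison with (7) gives $s/2\le2\Delta+\Delta/\theta\le3\Delta/\theta$. Hence $\Delta\ge\theta s/6\ge\eta n$. ⋄

### 5.2 The Threshold

To pass from the expectation to almost all orders, we use McDiarmid's inequality [9]. If a measurable function $f$ of $n$ independent variables changes by at most $1$ when one variable is changed, then for $u\ge0$ each of the events $f\ge\mathbb Ef+u$ and $f\le\mathbb Ef-u$ has probability at most $\exp(-2u^2/n)$.

We need the following standard consequence. Let $\mathcal A,\mathcal B\subseteq[0,1]^E$ be semialgebraic sets such that every point of $\mathcal A$ differs from every point of $\mathcal B$ in at least $\ell$ coordinates. Under the uniform distribution,
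$$\Pr[\mathcal A]\,\Pr[\mathcal B]\le\exp(-\ell^2/n).\tag{10}$$
Indeed, for non-empty $\mathcal A$, let $f$ be the Hamming distance from $\mathcal A$ and $\mu=\mathbb Ef$. The two probabilities are at most $\exp(-2\mu^2/n)$ and $\exp(-2\max(\ell-\mu,0)^2/n)$, respectively.

**Theorem 5.1** *For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$, there is a simplicial $\mathcal H$-matroid on $n$ elements with the following properties:*

(i) $\delta(\mathcal H)\le2^{-(1-\varepsilon)n}$ *and* $m(\mathcal H)\le2^{\varepsilon n}$;

(ii) $\mathbb E\,\|x^g(\pi)-\chi_{B(\pi)}\|_1\ge cn$ *for every submodular $g:2^E\to\mathbb R$ with $g(\emptyset)=0$;*

(iii) $\Pr\big[\,|B(\pi)\triangle B_{\mathcal M}(\pi)|\le cn\,\big]\le\exp(-cn)$ *for every classical matroid $\mathcal M$ on $E$.*

*Proof.* We may assume $\varepsilon<1$. Let $h$ be the binary entropy function, and choose $0<\sigma\le1/30$ with
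$$h(10\sigma)+1-h(\tfrac12-10\sigma)<\varepsilon.$$
Take the system of Section 4 with $|Z|=\lfloor n/2\rfloor$, and put $c=\eta^2/300$. Property (ii) follows from Proposition 5.1.

Call an order *remote* if all its initial segments satisfy $|P_i\triangle Z|\ge9s$. For large $n$, there are at most $2^{h(10\sigma)n}$ sets $S$ with $|S\triangle Z|<9s$, and their sizes are within $10\sigma n$ of $n/2$. A given $i$-set is an initial segment with probability $1/\binom ni\le(n+1)2^{-h(i/n)n}$. So, for large $n$,
$$\Pr[\pi\text{ is not remote}]\le(n+1)\,2^{(h(10\sigma)-h(1/2-10\sigma))n}\le2^{-(1-\varepsilon)n}.\tag{11}$$
Remote orders are feasible by (4). Together with (1), this proves (i).

For (iii), generate the order by sorting a uniform vector $w\in[0,1]^E$ decreasingly, with ties broken by a fixed order of $E$. Denote the result by $\pi_w$ and put $X(w)=|B(\pi_w)\triangle B_{\mathcal M}(\pi_w)|$. Consider
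$$\mathcal A=\{w\mid X(w)\le\eta n/4\},\qquad\mathcal B=\{w\mid X(w)\ge\eta n/2\text{ and }\pi_w\text{ is remote}\}.$$
We have $X\le n$, and $\mathbb EX\ge\eta n$ by Proposition 5.1. So $\Pr[X\ge\eta n/2]\ge\eta/2$, and (11) gives $\Pr[\mathcal B]\ge\eta/4$ for large $n$.

Let $w\in\mathcal B$, and let $w'$ differ from $w$ in $j\le s$ coordinates. Change these coordinates one at a time. Each change moves at most one element. After a move, every initial segment differs in at most the moved element from some initial segment of the previous order. So all initial segments that occur have distance at least $9s-j\ge8s$ from $Z$, and all the orders that occur are feasible by (4). Lemma 2.1(c), applied to both $\mathcal F$ and $\mathcal M$, gives
$$|X(w)-X(w')|\le4j.$$
Hence $\mathcal A$ and $\mathcal B$ have Hamming distance at least $\min(s,\eta n/16)=\eta n/16$. By (10),
$$\Pr[\mathcal A]\le\frac4\eta\exp(-\eta^2n/256)\le\exp(-cn)$$
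for large $n$, uniformly in $\mathcal M$. As $c\le\eta/4$, this proves (iii). ⋄

By (iii), at least $\frac12\exp(cn)$ classical matroids are needed to reproduce the greedy solution for half of the orders. When $\mathcal H$ is closed under union and intersection, the Dilworth completion alone serves all feasible orders.

Define the *greedy distance* of an $\mathcal H$-matroid as the minimum of $\mathbb E\,|B(\pi)\triangle B_{\mathcal M}(\pi)|$ over all classical matroids $\mathcal M$ on $E$.

**Corollary 5.1** *Let $(\delta_n)$ be a sequence of positive numbers. The following statements are equivalent:*

(a) *The largest greedy distance of an $\mathcal H$-matroid on $n$ elements with $\delta(\mathcal H)\le\delta_n$ is $o(n)$.*

(b) $\delta_n\le2^{-n+o(n)}$.

*Proof.* Under (b), inequality (1) and Theorem 3.1(ii) give (a). If (b) fails, there is $\varepsilon>0$ with $\delta_n\ge2^{-(1-\varepsilon)n}$ for infinitely many $n$. Theorem 5.1 then contradicts (a). ⋄

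**Remark.** *Exact agreement has the same threshold. Under* (b), *Theorem* 3.1(iii) *gives a matroid that reproduces the greedy solution for a fraction $2^{-o(n)}$ of the orders. If* (b) *fails, Theorem* 5.1(iii) *excludes such a guarantee.*

## 6 Matroids on Convex Geometries

A *convex geometry* is an intersection-closed family $\mathcal H$, containing $\emptyset$ and $E$, such that for all members $H_1\subsetneq H_2$ there is $e\in H_2\setminus H_1$ with $H_1\cup e\in\mathcal H$ (*cf.* [2]). Its members are called *closed*. An $\mathcal H$-matroid with $\mathcal F\subseteq\mathcal H$ is a *strict cg-matroid* (see [6] and [5, Example 5.1]).

By Theorem 3.1(i), every matroid on a convex geometry with $2^{o(n)}$ non-closed sets has a classical representation with rank error $o(n)$. An unbalanced partition in Section 4 shows that this bound on the number of non-closed sets cannot be relaxed.

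**Theorem 6.1** *For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$, there are a convex geometry $\mathcal H$ on $n$ elements with $m(\mathcal H)\le2^{\varepsilon n}$ and a strict cg-matroid on it whose rank function satisfies*
$$\max_{H\in\mathcal H}|g(H)-\rho(H)|\ge cn$$
*for every submodular $g:2^E\to\mathbb R$.*

*Proof.* Choose $0<\sigma\le1/30$ with $h(10\sigma)\le\varepsilon$, and take the system of Section 4 with $|V|=5s$. Then (3) becomes
$$\mathcal H=\{S\subseteq E\ \mid\ |Z\setminus S|\ge3s\ \text{ or }\ V\subseteq S\}.$$
We have $m(\mathcal H)\le2^{\varepsilon n}$ by (4), and $\mathcal F\subseteq\mathcal H$ by (F$_2$).

The first alternative in the description of $\mathcal H$ passes to subsets, and the second is preserved when two sets satisfying it are intersected. So $\mathcal H$ is intersection-closed. Let $H_1\subsetneq H_2$ be closed. If $H_2\setminus H_1$ meets $V$, adding an element of this intersection to $H_1$ gives a closed set. Otherwise $H_1\cap V=H_2\cap V$, and every set between $H_1$ and $H_2$ satisfies any alternative that $H_2$ satisfies. Thus $\mathcal H$ is a convex geometry.

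Let $g$ be submodular with $|g-\rho|\le\lambda$ on $\mathcal H$. Split $Z$ into parts $Z_1,Z_2$ of size at least $3s$ each. Both parts are closed, so
$$g(Z)\le g(Z_1)+g(Z_2)-g(\emptyset)\le|Z|+3\lambda.$$
For large $n$, we can split $V$ into at most $6D$ blocks $A$ with $|A|\le s/D$. By (5), each block satisfies
$$g(A\cup N(A))-g(N(A))\le2\lambda.$$
Add the blocks to $Z$ one at a time. Since $N(A)\subseteq Z$, submodularity shows that each block raises $g$ by at most $2\lambda$. With Theorem 4.1, we obtain
$$|Z|+s-\lambda\le g(E)\le|Z|+3\lambda+12D\lambda.$$
So $\lambda\ge s/(16D)$, and we may take $c=\sigma/(16D)$. ⋄

**Remark.** *Suppose that each $e\in E$ is represented by a fixed subset $\phi(e)$ of a larger matroid with rank function $r$. Then $S\mapsto r\big(\bigcup_{e\in S}\phi(e)\big)$ is submodular. So Theorems* 5.1(ii) *and* 6.1 *apply to such representations as well.*
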